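# On Convergence of Adaptive Gradient Descent Ascent: A Stepsize Ratio of √κ Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Farnia, Das and Jadbabaie (2022) proved that Gradient Descent Ascent (GDA) converges locally to a differential Stackelberg equilibrium when the stepsize ratio $r=\eta_y/\eta_x$ is at least $2\kappa$, where $\kappa$ is the condition number of the max player. They also showed that $r\le\kappa$ can fail. We show that the threshold drops from $\kappa$ to $\sqrt\kappa$ when both players rescale their own gradients by the same adaptive rule. With scalar RMSprop stepsizes and a common decay schedule, $r=2\sqrt\kappa$ gives linear convergence at the rate that GDA attains with $r=2\kappa$, and this rate is tight. With AdaGrad stepsizes, every $r>\sqrt\kappa$ suffices. For $r<\sqrt\kappa$, every sign-preserving optimizer shared by the two players fails. If the min player normalizes $p<\kappa$ blocks separately, the exact threshold is $\sqrt{p\kappa}$. Our upper bounds also have global versions for nonconvex-strongly-concave functions.

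## 1 Introduction

Generative adversarial networks (GANs) and adversarial training lead to problems of the form

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m} f(x;y),$$

where $f$ may be neither convex in $x$ nor concave in $y$. GDA with stepsizes $\eta_x,\eta_y$ needs a large ratio $r=\eta_y/\eta_x$ on such problems. Lin et al. (2020) used $r=\Theta(\kappa^2)$ for nonconvex-strongly-concave (NC-SC) functions. The main theorem of Li et al. (2022, Theorem 4.2) lowers the requirement to $r\ge2\kappa$ near a Stackelberg equilibrium. Its complexity is $\tilde O(r\kappa_x)$, where $\kappa_x$ measures the curvature of the primal function.

That work was motivated by the small ratios used in GAN training, and its Theorem 4.1 shows that constant stepsizes cannot go below $\kappa$. In practice, however, both networks usually run the same adaptive optimizer, each on its own gradients. This suggests a question:

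*If the players share an optimizer and differ only in their base stepsizes, how small can the ratio be, and does a smaller ratio slow convergence?*

We show that the threshold is $\sqrt\kappa$ and that the order of the rate is unchanged. Spectral analysis cannot detect this. The methods we study linearize to plain GDA, which can be unstable for $r\le\kappa$. We instead use a nonlinear energy inequality (Lemma 5.2), in which motion of $x$ supplies at most about $L\|\Delta x\|^2$ and motion of $y$ removes about $\mu\|\Delta y\|^2$. Adaptive rules control step lengths, and these two terms balance at a length ratio of $\sqrt{L/\mu}=\sqrt\kappa$.

### 1.1 Summary of main contributions

- **A quadratically smaller ratio.** GDA with scalar RMSprop stepsizes has local complexity $\tilde O((r+\kappa)\kappa_x)$ for every $r\ge2\sqrt\kappa$ (Theorem 4.2). We need no diagonalizability assumption, and no eigenvector condition number appears. The rate is tight (Theorem 4.3).
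- **The exact threshold.** AdaGrad stepsizes converge for every $r>\sqrt\kappa$, linearly if restarted (Theorem 4.4). No shared sign-preserving rule works below $\sqrt\kappa$ (Theorem 4.1).
- **Blocks and global convergence.** We treat layerwise and coordinatewise normalization, and prove global results for NC-SC functions (Theorems 5.4 and 5.5).

## 2 Related work

**GDA with constant stepsizes.** Fiez and Ratliff (2021) showed that a finite ratio stabilizes every differential Stackelberg equilibrium, and Li et al. (2022) located the worst-case threshold at $\kappa$. The lower-bound proofs of Mahdavinia et al. (2022, Appendix C.2) extend divergence at small ratios to extra-gradient and optimistic methods. If strong concavity is weakened to a Polyak–Łojasiewicz (PL) condition, global convergence requires a ratio of order $\kappa^2$ (Ha, 2026).

**Adaptive methods.** The closest result is Lemma 2.1 of Yang et al. (2022), where the scale $\sqrt\kappa$ already appears. They consider $-\frac12y^2+\sqrt\kappa\,xy-\frac\kappa2x^2$, which has a line of stationary points. They prove that GDA fails on it for $r\le\kappa$ and that scale-invariant adaptive methods fail for $r\le\sqrt\kappa$. They observe both thresholds numerically on this example, and caution that the advantage was not universal in their other experiments. To our knowledge, sufficiency of a ratio $O(\sqrt\kappa)$ over a class of problems is new. Our Theorem 4.1 also extends their obstruction to strict equilibria, general rules and blocks.

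NeAda (Yang et al., 2022) and TiAda (X. Li et al., 2023) converge for any nominal ratio. They build the separation into the algorithm, through an inner loop or different rules for the two players. Feng et al. (2026) study local convergence of Adam in games through its Jacobian.

**Techniques.** Using a squared velocity as a Lyapunov function is Krasovskii's method; see Feijer and Paganini (2010) for saddle dynamics. Adding it to an indefinite potential goes back to Brayton and Moser (1964). Our Lyapunov function is a discrete, nonlinear version of that construction. The proximal argument in Lemma C.2 is standard for weakly convex functions (Davis and Drusvyatskiy, 2019), and the sums (12) are standard for AdaGrad (Ward et al., 2019).

## 3 Preliminaries

**Notation.** Norms are Euclidean or spectral. We write $z=(x,y)$, $g^k=(g_x^k,g_y^k)=\nabla f(z^k)$, and $\Delta a^k=a^k-a^{k-1}$ for any sequence. When the index $k$ is dropped, a prime denotes index $k-1$.

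### 3.1 Problem setup

**Definition 3.1** (Fiez et al., 2020). Let $f$ be $C^2$ near a stationary point $z^*$, with

$$H=\nabla^2f(z^*)=\begin{pmatrix}C&B\\B^\top&-A\end{pmatrix}.$$

The point $z^*$ is a *differential Stackelberg equilibrium* if $A\succ0$ and $C+BA^{-1}B^\top\succ0$.

As in Li et al. (2022), it has parameters $(L,\mu,\mu_x)$ if $\|A\|,\|B\|,\|C\|\le L$ and

$$\mu=\lambda_{\min}(A),\qquad \mu_x=\min\{L,\lambda_{\min}(C+BA^{-1}B^\top)\}.$$

Set $\kappa=L/\mu$ and $\kappa_x=L/\mu_x$.

**Learning dynamics.** Split $x$ into $p$ blocks indexed by $\mathcal I_x$, and $y$ into any number of blocks indexed by $\mathcal I_y$. Let $g_i^k$ be block $i$ of the exact gradient. Given a common scale $G_k>0$, *adaptive GDA* is

$$x_i^{k+1}=x_i^k-\frac{\eta_xG_k\,g_i^k}{\sqrt{v_i^k+G_k^2}}\quad(i\in\mathcal I_x),\qquad y_i^{k+1}=y_i^k+\frac{\eta_yG_k\,g_i^k}{\sqrt{v_i^k+G_k^2}}\quad(i\in\mathcal I_y).\tag{1}$$

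The accumulators start at $v_i^{-1}=0$ and follow one of two rules:

- **RMSprop** (Tieleman and Hinton, 2012): $v_i^k=\beta v_i^{k-1}+(1-\beta)\|g_i^k\|^2$, with $0\le\beta<1$. This is Adam without momentum or bias correction.
- **AdaGrad** (Duchi et al., 2011): $v_i^k=v_i^{k-1}+\|g_i^k\|^2$.

Thus the learning rates are $\eta_xG_k$ and $\eta_yG_k$, with fixed ratio $r=\eta_y/\eta_x$, and the damping constant is $G_k^2$. One block per player gives *scalar* stepsizes. Plain GDA is the limit $G_k\to\infty$.

## 4 Main results

### 4.1 A lower bound on the stepsize ratio for shared rules

Consider one-dimensional blocks. The loss of a block is $f$ for the min player and $-f$ for the max player. Under a *shared rule*, a block whose loss derivatives have been $\ell^0,\dots,\ell^k$ moves by $-\eta\,\mathcal A_k(\ell^0,\dots,\ell^k)$, where $\eta$ is its player's stepsize. The map $\mathcal A_k$ may be selected using the entire past, but it is the same for all blocks.

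The rule is *sign-preserving* if $\mathcal A_k\le0$ whenever all its arguments are negative. Examples are (1), heavy ball, Adam, AMSGrad, sign descent and clipping, with any common nonnegative schedule.

**Theorem 4.1.** *Let $1\le p<\kappa=L/\mu$ and $0<r<\sqrt{p\kappa}$. There is a quadratic on $\mathbb R^p\times\mathbb R$ with a differential Stackelberg equilibrium $z^*$ of parameters $(L,\mu,\mu_x)$, where*

$$\mu_x=\min\Big\{L,\ \frac{\mu(\kappa-p)(p\kappa-r^2)}{(p+r)^2}\Big\},$$

*and there are initial points $z^0\ne z^*$ arbitrarily close to $z^*$, such that the following holds. Every shared sign-preserving rule with ratio $r$ and any $\eta_x>0$ satisfies $\|z^k-z^*\|\ge\|z^0-z^*\|$ for all $k$.*

If $p\le\kappa/4$ and $r\le\sqrt{p\kappa}/2$, then $\mu_x\ge9L/16$. So the obstruction persists when $\kappa_x<2$.

### 4.2 Convergence rate with RMSprop stepsizes

**Theorem 4.2 (main theorem).** *There is a numerical constant $C_0$ with the following property. Let $z^*$ be a differential Stackelberg equilibrium with parameters $(L,\mu,\mu_x)$. Choose $\beta\in[0,1)$, stepsizes, and an integer $N$ such that*

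$$r\ge2\sqrt{p\kappa},\qquad 0<\eta_y\le\frac{\min\{1,(1-\beta)\sqrt\kappa\}}{2000L},\qquad N\ge\frac{C_0(r+p\kappa)}{\eta_y\mu_x}.$$

*For all sufficiently small $\delta>0$ and all $\|z^0-z^*\|\le\delta$, the RMSprop iterates with $G_k=3\sqrt\kappa L\delta\,2^{-\lfloor k/N\rfloor}$ satisfy*

$$\|z^T-z^*\|\le C_0\Big(1+\frac{p\kappa}r\Big)\kappa\kappa_x\,\delta\,2^{-T/N}\qquad\text{for all }T\ge0.$$

*In particular, take $p=1$, fix $\beta$, and use the largest allowed $\eta_y$ and the smallest allowed $N$. For every $r\ge2\sqrt\kappa$, the gradient complexity of reaching error $\epsilon\le\delta/2$ is*

$$O\Big((r+\kappa)\kappa_x\log\frac{\kappa\kappa_x\delta}{\epsilon}\Big).$$

**Remark 1.** For $r\ge2\kappa$ this is the rate of Li et al. (2022), with an explicit polynomial in place of their eigenvector condition number. For $2\sqrt\kappa\le r\le\kappa$, where plain GDA can diverge, the complexity remains $\tilde O(\kappa\kappa_x)$.

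**Remark 2.** The schedule uses upper bounds on $\kappa_x$ and on the initial distance, which plain GDA does not need. Theorem 4.4 needs neither, but its constants are not explicit. We have not optimized numerical constants.

The next theorem shows that the rate is tight for scalar stepsizes, however they are chosen.

**Theorem 4.3.** *Let $\kappa\ge2$, $0<\mu_x\le L$ and $r\ge1$. There is a quadratic with an equilibrium of parameters $(L,\mu,\mu_x)$, and an initial point at any prescribed distance from it, such that GDA with arbitrary trajectory-dependent stepsizes $a_k\in[0,\frac1{2rL}]$ for $x$ and $b_k\in[0,\frac1{2L}]$ for $y$ satisfies*

$$\|z^T-z^*\|\ge\frac{\|z^0-z^*\|}{\sqrt3}\exp\Big(-\frac{4T}{\max\{r,\kappa\}\,\kappa_x}\Big).$$

The proof also shows that convergence on this instance eventually forces $\sum_{k<T}b_k\ge\frac\kappa4\sum_{k<T}a_k$. The realized stepsizes must therefore still separate by order $\kappa$. By Theorem 4.2, the user need only supply a factor of order $\sqrt\kappa$, and the shared optimizer generates the rest.

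### 4.3 The exact threshold with AdaGrad stepsizes

**Theorem 4.4.** *Let $z^*$ be a differential Stackelberg equilibrium, and let $\eta_x,\eta_y>0$ be any stepsizes with $r>\sqrt{p\kappa}$. There are $\delta,M>0$ such that, whenever $0<\|z^0-z^*\|\le\delta$:*

1. *AdaGrad with the constant scale $G=\|\nabla f(z^0)\|$ converges to $z^*$.*
2. *Suppose the method is restarted from $z^k$ whenever $\|\nabla f(z^k)\|\le G/2$, with zero accumulators and new scale $G=\|\nabla f(z^k)\|$, stopping if this is zero. Then $\|z^T-z^*\|\le M\,2^{-T/M}\|z^0-z^*\|$ for all $T$.*

Both variants are shared sign-preserving rules. Together with Theorem 4.1, this places the threshold exactly at $\sqrt{p\kappa}$ for every $p<\kappa$.

## 5 Analysis through NC-SC functions

We first prove global theorems for NC-SC functions. Appendix E derives the local theorems from them.

### 5.1 Problem setup for NC-SC functions

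**Assumption 5.1.** The function $f$ is $C^1$ on $\mathbb R^n\times\mathbb R^m$. Each of $\nabla_xf,\nabla_yf$ is $L$-Lipschitz in $x$ and in $y$ separately, and $f(x;\cdot)$ is $\mu$-strongly concave. The primal function $\Phi(x)=\max_yf(x;y)$ has finite infimum $\Phi^*$.

Then $\Phi$ is differentiable (Danskin's theorem). Write $u^k=x^k-x^{k+1}$ and $w^k=y^{k+1}-y^k$. Smoothness and strong concavity give

$$\big|f(z^{k+1})-f(z^k)+\langle g_x^k,u^k\rangle-\langle g_y^k,w^k\rangle\big|\le L(\|u^k\|^2+\|w^k\|^2),\tag{2}$$

$$f(z)\ge\Phi(x)-\frac{\|\nabla_yf(z)\|^2}{2\mu}.\tag{3}$$

Our main tool holds for arbitrary sequences.

**Lemma 5.2.** *Under Assumption 5.1, let $(z^k)$ be any sequence. There are numbers $J^k$, determined by $z^k$ and $z^{k+1}$, with $|J^k|\le\frac32L(\|u^k\|^2+\|w^k\|^2)$, such that for all $k\ge1$ and $\tau\in(0,1)$,*

$$\langle u,\Delta g_x\rangle+\langle w,\Delta g_y\rangle+\Delta J\le(1+\tau)L\|u\|^2-(1-\tau)\mu\|w\|^2+\frac{5L}\tau\big(\|\Delta u\|^2+\|\Delta w\|^2\big).$$

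While $G_k=G$ is constant, we may normalize $G=1$: replace $f$ by $f(G\,\cdot)/G^2$, $z^k$ by $z^k/G$, and $v_i^k$ by $v_i^k/G^2$. This preserves smoothness, concavity and PL constants. In these units, put

$$\eta=\eta_y,\qquad\theta=\frac{p\kappa}{r^2},\qquad s_i=\sqrt{1+v_i},\qquad d_i=\frac{g_i}{s_i},\qquad h_i=\|d_i\|^2.$$

Let $\omega_i=1/r$ on $\mathcal I_x$ and $\omega_i=1$ on $\mathcal I_y$. Block $i$ of $(u,w)$ is then $\eta\omega_id_i$.

### 5.2 Convergence with RMSprop stepsizes

Let $P(t)=t+t^2/2$, and define

$$e_i=\frac{\|g_i\|^2+(s_i-1)^2}{2s_i},\qquad E=\sum_i\omega_ie_i,\qquad K=E+\frac J\eta,$$

$$V^k=f(z^{k+1})-\Phi^*+\frac3\mu P(K^k).$$

**Lemma 5.3.** *Suppose Assumption 5.1 holds and*

$$r\ge1.9\sqrt{p\kappa},\qquad\eta L\le10^{-3}\min\{1,(1-\beta)\sqrt\kappa\}.\tag{4}$$

*If RMSprop steps $k-1$ and $k$ both use $G=1$, then $\Delta V^k\le\eta\,(4\theta-E^k/10)$.*

**Theorem 5.4.** *Suppose Assumption 5.1 and (4) hold, and that $\|\nabla\Phi\|^2\ge2\mu_x(\Phi-\Phi^*)$ for some $0<\mu_x\le L$. From any $z^0$, run RMSprop with $G_k=G_0\,2^{-\lfloor k/N\rfloor}$, where $G_0\ge\sqrt\kappa\|\nabla f(z^0)\|$ and $N\ge C_3(r+p\kappa)/(\eta_y\mu_x)$. Here $C_3$ is a numerical constant. Then, for all $k$,*

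$$\Phi(x^k)-\Phi^*+\frac{\|\nabla_yf(z^k)\|^2}\mu\le C_3\Big(1+\frac{p\kappa}r\Big)^2\frac{G_k^2}{\mu_x}.$$

### 5.3 Convergence with AdaGrad stepsizes

**Theorem 5.5.** *Under Assumption 5.1, run AdaGrad from any $z^0$, with any constant $G>0$ and any stepsizes satisfying $r>\sqrt{p\kappa}$. Then*

$$\sum_{k\ge0}\|\nabla f(z^k)\|^2\le cG^2.$$

*The constant $c$ depends only on $L,\mu,\eta_x,\eta_y$, the numbers of blocks, and an upper bound on $(\|\nabla f(z^0)\|^2+\Phi(x^0)-\Phi^*)/G^2$.*

## 6 Conclusion

A shared adaptive optimizer moves the threshold for local convergence from $\kappa$ to $\sqrt\kappa$, and a ratio of $2\sqrt\kappa$ retains the complexity $\tilde O(\kappa\kappa_x)$. The gain depends on the normalization: the threshold is $\sqrt{p\kappa}$ for $p$ blocks, so the gain disappears as $p$ approaches $\kappa$. Our upper bounds assume exact gradients and no momentum. Removing these restrictions, and finding the optimal rate for $\sqrt\kappa<r<2\sqrt\kappa$, are left open.

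## A Proofs for lower bounds

### A.1 Proof of Theorem 4.1

Let $q=\mathbf 1/\sqrt p\in\mathbb R^p$ and $b=\sqrt p\,(L+\mu r)/(p+r)$, and set

$$f(x;y)=\frac L2\|x\|^2-L\langle q,x\rangle^2+b\langle q,x\rangle y-\frac\mu2y^2.$$

The block $C=L(I-2qq^\top)$ has norm $L$. Also $b\le L$, because $\sqrt p\le p<\kappa$. The Schur complement equals $L$ on $q^\perp$, and its eigenvalue along $q$ is

$$\frac{b^2}\mu-L=\frac{\mu(\kappa-p)(p\kappa-r^2)}{(p+r)^2}>0.$$

So the origin is an equilibrium with the stated parameters.

At a point $(t\mathbf 1,rt)$ with $t>0$, substitution gives

$$\partial_{x_i}f=-\partial_yf=-\frac{\mu(p\kappa-r^2)}{p+r}\,t<0\qquad(1\le i\le p).$$

Start on this ray. As long as the iterates have stayed on it, all $p+1$ blocks have seen the same negative loss derivatives. They therefore compute the same value $\mathcal A_k\le0$. Since $\eta_y=r\eta_x$, the next iterate lies on the ray, with parameter $t-\eta_x\mathcal A_k\ge t$. Induction completes the proof. ∎

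### A.2 Proof of Theorem 4.3

Take

$$f=\frac{\mu_x}2x_0^2+\sum_{i=1}^2\Big(-\frac L2x_i^2+Lx_iy_i-\frac\mu2y_i^2\Big).$$

The sum consists of two copies of the hard function of Li et al. (2022). The Schur complement has eigenvalues $\mu_x$ and $L(\kappa-1)\ge L$.

Let $Z^k$ be the matrix with columns $(x_i^k,y_i^k)^\top$, $i=1,2$. Start from $x_0^0=t>0$ and $Z^0=tI$, so $\|z^0\|=\sqrt3\,t$. Step $k$ multiplies $Z^k$ by a matrix with determinant

$$(1+a_kL)(1-b_k\mu)+a_kb_kL^2\ge\exp(a_kL/2-2b_k\mu).$$

With $\alpha=\sum_{k<T}a_k$, it follows that

$$\|z^T\|^2\ge2\det Z^T\ge2t^2\exp\Big(\frac{L\alpha}2-2\mu\sum_{k<T}b_k\Big)\ge2t^2e^{L\alpha/2-T/\kappa}.$$

If $\alpha\ge2T/(\kappa L)$, then $\|z^T\|\ge t$. Otherwise $\alpha\le2T/(L\max\{r,\kappa\})$, and the claim follows from $x_0^T=t\prod_{k<T}(1-a_k\mu_x)\ge te^{-2\mu_x\alpha}$. ∎

## B Proof of Lemma 5.2

Define

$$\tilde z^k=(x^{k+1},y^k),\qquad(a^k,b^k)=\nabla f(\tilde z^k)-g^k,\qquad J^k=\langle u^k,a^k\rangle+\langle w^k,b^k\rangle.$$

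Then $\|a^k\|,\|b^k\|\le L\|u^k\|$, which gives the bound on $|J^k|$.

Fix $k$. Put $\hat z=(x^{k+1},y^{k-1})$ and $q=\nabla_yf(\tilde z')-g_y$, so that $\Delta g_y=b'-q$. Smoothness in $x$ gives

$$f(z)\ge f(\tilde z)+\langle\nabla_xf(\tilde z),u\rangle-\tfrac L2\|u\|^2,$$

$$f(\hat z)\ge f(\tilde z')-\langle\nabla_xf(\tilde z'),u\rangle-\tfrac L2\|u\|^2.$$

Concavity in $y$ gives

$$f(\hat z)\le f(\tilde z)-\langle\nabla_yf(\tilde z),w'\rangle-\tfrac\mu2\|w'\|^2,$$

$$f(z)\le f(\tilde z')+\langle\nabla_yf(\tilde z'),w'\rangle-\max\Big\{\tfrac\mu2\|w'\|^2,\tfrac1{2L}\|q\|^2\Big\}.$$

The last line also uses the following fact (Nesterov, 2004, Theorem 2.1.5). A convex $L$-smooth function exceeds its linearization by at least $\frac1{2L}$ times the squared norm of the gradient difference.

Compare the two resulting bounds on $f(z)+f(\hat z)$, and bound the maximum below by the combination with weights $1-\tau$ and $\tau$. This yields

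$$\langle\Delta g_x+\Delta a,u\rangle+\langle\Delta g_y+\Delta b,w'\rangle\le L\|u\|^2-\big(1-\tfrac\tau2\big)\mu\|w'\|^2-\tfrac\tau{2L}\|q\|^2.\tag{5}$$

The left side of the lemma minus the left side of (5) equals $\langle\Delta u,a'\rangle+\langle\Delta w,b+b'-q\rangle$. Since $\|u'\|\le\|u\|+\|\Delta u\|$, this is at most

$$L\|\Delta u\|(\|u\|+\|\Delta u\|)+L\|\Delta w\|(2\|u\|+\|\Delta u\|)+\|\Delta w\|\|q\|.$$

By Young's inequality, it is at most

$$\tau L\|u\|^2+\frac\tau{2L}\|q\|^2+\frac{2L}\tau\|\Delta u\|^2+\frac{3L}\tau\|\Delta w\|^2.$$

Add this to (5). The lemma follows from $\|w'\|^2\ge(1-\frac\tau2)\|w\|^2-\frac2\tau\|\Delta w\|^2$, $(1-\frac\tau2)^2\ge1-\tau$ and $\mu\le L$. ∎

## C Proofs for RMSprop on NC-SC functions

For vectors $g=sd$ and $g'=s'd'$ with $s,s'>0$, expanding both sides verifies the identity

$$\frac{\|g\|^2}{2s}-\frac{\|g'\|^2}{2s'}=\langle d,\Delta g\rangle-\frac{\|d\|^2}2\Delta s-\frac{s'}2\|\Delta d\|^2.\tag{6}$$

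**Lemma C.1.** *Consider one RMSprop block with $G=1$, and omit its index. Let $\tau\in(0,1)$, $\xi=(1+\|g\|^2)/s^2-1$ and $D=s\xi^2/\tau$. Then:*

1. $\Delta e\le\langle d,\Delta g\rangle-\frac12\|\Delta d\|^2-\frac{(1-\beta)\tau}4D$.
2. $\|g\|^2\le2P(e)$ *and* $h\le sh\le2e$.
3. $h\le1+\tau+D$.
4. $(1-\tau)e\le sh+D$.
5. $(1-\tau)sh\le(1+e)h+D$.

*Proof.* We use $s\ge1$, $\xi=h+s^{-2}-1$, and

$$1+e=\frac{1+\|g\|^2}{2s}+\frac s2=s\Big(1+\frac\xi2\Big).\tag{7}$$

*Part 1.* Apply (6) to the extended vectors $(g,1)$ and $(g',1)$. Since $s'\ge1$,

$$\Delta e\le\langle d,\Delta g\rangle-\tfrac12\|\Delta d\|^2-\tfrac12\xi\Delta s.$$

The recursion $s^2=\beta s'^2+(1-\beta)(1+\|g\|^2)$ gives $\beta(s+s')\Delta s=(1-\beta)s^2\xi$ and $\beta(s+s')\le2s$. If $\beta>0$, we obtain $\xi\Delta s\ge\frac{1-\beta}2s\xi^2$. If $\beta=0$, then $\xi=0$ and the same bound holds.

*Part 2.* By (7) and the AM–GM inequality, $(1+e)^2\ge1+\|g\|^2$. The other bounds follow from $sh=\|g\|^2/s$.

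*Part 3.* We have $h\le1+\xi\le1+\tau+\xi^2/(4\tau)$.

*Part 4.* Let $t=1-1/s\in[0,1)$, so that $e=\frac s2(h+t^2)$. Since $t\le1-s^{-2}=h-\xi$,

$$t^2\le h+t|\xi|\le h+\tau t^2+\xi^2/(4\tau).$$

Substitute the resulting bound on $(1-\tau)t^2$ into the formula for $e$.

*Part 5.* By (7), $sh=(1+e)h-s\xi h/2$, which suffices when $\xi\ge0$. If $\xi<0$, then $h<1$, and so $|\xi|h/2\le\tau h+\xi^2/(16\tau)$. ∎

### C.1 Proof of Lemma 5.3

Take $\tau=0.01$. Set $\mathcal D=\sum_i\omega_iD_i$ and $h_y=\sum_{\mathcal I_y}h_i$. By part 2 of Lemma C.1, $\omega_i\le1$ and (4),

$$\|u\|^2+\|w\|^2\le2\eta^2E,\qquad|K-E|\le3\eta LE\le\tau E.\tag{8}$$

In particular $K\ge0$.

**Change in $K$.** Sum part 1 with weights $\omega_i$, and add Lemma 5.2 divided by $\eta$. The terms $\|\Delta d_i\|^2$ have nonpositive total coefficients, because $5\eta L/\tau\le1/2$. Hence

$$\Delta K\le\eta\mu\Big[(1+\tau)\frac\kappa{r^2}\sum_{\mathcal I_x}h_i-(1-\tau)h_y\Big]-\frac{(1-\beta)\tau}4\mathcal D.$$

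Part 3 gives $\sum_{\mathcal I_x}h_i\le p(1+\tau)+r\mathcal D$. By (4), $(1+\tau)\kappa/r\le\sqrt\kappa$ and $(1-\beta)\tau/4\ge2.5\,\eta\mu\sqrt\kappa$. Therefore

$$\Delta K\le\eta\mu\big[(1+\tau)^2\theta-(1-\tau)h_y-1.5\,\mathcal D\big].\tag{9}$$

**Change in $f$.** Let $S=\sum_i\omega_is_ih_i$ and $S_y=\sum_{\mathcal I_y}s_ih_i$. By (2) and (8),

$$f(z^{k+1})-f(z^k)\le\eta(-S+2S_y+\tau E).$$

Parts 4 and 5 give $S\ge(1-\tau)E-\mathcal D$ and $(1-\tau)S_y\le(1+E)h_y+\mathcal D$. Thus

$$f(z^{k+1})-f(z^k)\le\eta\big[-0.98E+2.1(1+E)h_y+3.1\,\mathcal D\big].\tag{10}$$

**Combination.** Convexity gives $P(K)-P(K')\le(1+K)\Delta K$. Add $3(1+K)/\mu$ times (9) to (10). The coefficients of $h_y$ and $\mathcal D$ are negative, since $1+K\ge\max\{1,\,0.99(1+E)\}$. Using $K\le1.01E$ and $\theta\le1.9^{-2}$, we conclude that

$$\Delta V/\eta\le-0.98E+3(1.01)^2\theta(1+1.01E)\le4\theta-E/10.\qquad∎$$

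### C.2 Proof of Theorem 5.4

**Lemma C.2.** *Under Assumption 5.1 and the PL inequality of Theorem 5.4, every $z$ satisfies*

$$\Phi(x)-\Phi^*\le\frac4{\mu_x}\big(\|\nabla_xf(z)\|^2+\kappa\|\nabla_yf(z)\|^2\big).$$

*Proof.* Put $Q=\|\nabla_xf(z)\|^2/L+\|\nabla_yf(z)\|^2/\mu$. The function $\Psi=\Phi+L\|\cdot-x\|^2$ is a supremum of $L$-strongly convex functions, so it is $L$-strongly convex. Let $\hat x$ minimize it. Smoothness and (3) give

$$\Psi(\hat x)\ge f(\hat x;y)+L\|\hat x-x\|^2\ge f(z)-\frac{\|\nabla_xf(z)\|^2}{2L}\ge\Phi(x)-\frac Q2.$$

As $\Psi(x)=\Phi(x)$, strong convexity yields $L\|\hat x-x\|^2\le Q$. Since $\nabla\Phi(\hat x)=2L(x-\hat x)$, the PL inequality gives $\Phi(\hat x)-\Phi^*\le2\kappa_xQ$. Hence $\Phi(x)-\Phi^*\le(2\kappa_x+\frac32)Q\le4\kappa_xQ$. ∎

We now prove the theorem. Call the steps $jN\le k<(j+1)N$ *stage $j$*, and normalize each stage so that $G=1$. Set

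$$\rho=r+p\kappa,\qquad\nu=\frac\rho{r^2}\ge\theta,\qquad U=\frac{\rho^2}{r^2\mu_x},\qquad W^k=f(z^k)-\Phi^*+\frac3\mu P(E^k).$$

**Comparing the potentials.** The function $P$ is increasing and superadditive on $[0,\infty)$. So Lemma C.1(2) gives $\|g_y\|^2\le2P(E)$ and $\|g_x\|^2\le2P(rE)$. By (3),

$$W\ge\Phi(x)-\Phi^*+\frac2\mu P(E)\ge\Phi(x)-\Phi^*+\frac{\|g_y\|^2}\mu.\tag{11}$$

From (2), (8) and $S\le2E$,

$$|V-W|\le3\eta E+\frac3\mu(2\tau+\tau^2)P(E)\le\frac{P(E)}\mu\le\frac W2.$$

In the other direction, Lemma C.2, $\mu_x\le L$ and $\kappa\le r^2$ give

$$\mu_xW\le8P(rE)+11\kappa P(E)\le11\rho E+10r^2E^2.$$

**Within a stage.** If $E^k\le50\nu$, the last two displays give $V^k\le C_1U$ with $C_1=4\cdot10^4$. Otherwise Lemma 5.3 gives $\Delta V^k\le-\eta\nu$. In both cases,

$$V^k\le\max\{C_1U,\ V^{k-1}-\eta\nu\}.$$

We may also use this at $k=(j+1)N$, with $V^k$ computed from a hypothetical step at the old scale. This is legitimate because $z^k$ and $v_i^k$ do not depend on $G_k$.

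Let $C_2=800C_1$ and $C_3=3C_2$, and suppose $W\le C_2U$ at the start of the stage. Then $V\le\frac32C_2U$, and hence $W\le C_3U$, throughout the stage. Moreover $N\eta\nu\ge C_3U$. So at $k=(j+1)N$ we have $V\le C_1U$ and $W\le2C_1U$, in the old units.

**Between stages.** Halving $G$ multiplies the normalized gradients by $2$, and both $v_i$ and $f-\Phi^*$ by $4$. The number $s_i$ does not decrease, and $s_i-1=v_i/(s_i+1)$ grows by a factor of at most $4$. So $E$ grows by a factor of at most $16$, and $P(E)$ by a factor of at most $256$. By (11), the new potential is at most

$$4W+\frac{756}\mu P(E)\le382\,W\le C_2U.$$

**Initialization.** In the units of stage $0$, $\|g^0\|^2\le1/\kappa$. Also $(s_i^0-1)^2\le v_i^0\le\|g_i^0\|^2$, so $E^0\le1/\kappa$. Lemma C.2 then gives $W^0\le4/\mu_x+4.5/L\le9U$.

By induction, $W^k\le C_3U$ for all $k$. Apply (11) and multiply by $G_k^2$ to return to the original units. ∎

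## D Proof of Theorem 5.5

Normalize $G=1$. Since $\theta<1$, we can fix $\tau\in(0,1)$ with $\bar\theta=\theta(1+\tau)/(1-\tau)^2<1$. Below, $c$ denotes constants with the dependence allowed in the theorem. None depends on $T$.

**Step 1: sums for one block.** With the initial value $s^{k-1}=1$ for $k=0$, we have $h^k=1-(s^{k-1}/s^k)^2<1$. So the steps are bounded, which gives $\|\Delta g^k\|\le c$ and $|J^k|\le c$. Also $h^k\le2\Delta\log s^k$ and $\Delta s^k\le s^kh^k\le2\Delta s^k$. Summing,

$$\sum_{k\le T}h^k\le2\log s^T,\qquad s^T-1\le\sum_{k\le T}s^kh^k\le2s^T.\tag{12}$$

We need a reverse of the first bound. Summing $\|g^k\|^3-\|g^{k-1}\|^3\le3\|g^k\|^2\|\Delta g^k\|$ gives $\|g^k\|^3\le c(s^k)^2$, so $h^k\le c(s^k)^{-2/3}$. Choose a constant $\bar s\ge\max\{1,10\eta L/\tau\}$ such that $s^k\ge\bar s$ implies $h^k\le\tau$. For such $k$,

$$h^k\ge(1-\tau)\log\frac1{1-h^k}=2(1-\tau)\Delta\log s^k.$$

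The other indices form an initial segment and contribute at most $\log\bar s$ to $\log s^T$. Therefore

$$\sum_{k\le T}h^k\ge2(1-\tau)\log s^T-c.\tag{13}$$

**Step 2: the energy bound.** Since $\Delta s_i\ge0$, identity (6) gives

$$\Delta\big(\tfrac12s_ih_i\big)\le\langle d_i,\Delta g_i\rangle-\tfrac12s_i'\|\Delta d_i\|^2.$$

Multiply by $\eta\omega_i$, sum over blocks, add Lemma 5.2, and sum over $1\le k\le T$. The coefficient of $\|\Delta d_i^k\|^2$ is $\eta\omega_i(5L\eta\omega_i/\tau-s_i^{k-1}/2)$, which is nonpositive once $s_i^{k-1}\ge\bar s$. Over the earlier indices, (12) gives

$$\sum\|\Delta d_i^k\|^2\le2\sum(h_i^k+h_i^{k-1})\le4(1+2\log\bar s).$$

Consequently,

$$\frac\eta2\sum_{\mathcal I_y}s_i^Th_i^T+(1-\tau)\mu\eta^2\sum_{k\le T}\sum_{\mathcal I_y}h_i^k\le c+(1+\tau)\frac{L\eta^2}{r^2}\sum_{k\le T}\sum_{\mathcal I_x}h_i^k.$$

Let $\sigma_x=\max_{\mathcal I_x}s_i^T$ and $\sigma_y=\max_{\mathcal I_y}s_i^T$. Divide by $2\mu\eta^2$ and apply (12) and (13):

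$$\frac{\|g_y^T\|^2}{4\mu\eta\,\sigma_y}+(1-\tau)^2\log\sigma_y\le c+(1+\tau)\theta\log\sigma_x.$$

Both terms on the left are nonnegative, so

$$\sigma_y\le c\,\sigma_x^{\bar\theta},\qquad\|g_y^T\|^2\le c\,\sigma_x^{\bar\theta}(1+\log\sigma_x).\tag{14}$$

**Step 3: the function value.** Sum (2) over $k\le T$, and use (3) and (12):

$$\Phi^*-\frac{\|g_y^{T+1}\|^2}{2\mu}\le f(z^{T+1})\le\Phi(x^0)-\eta_x(\sigma_x-1)+c\,\sigma_y+c\log\sigma_x.$$

With $\|g_y^{T+1}\|\le\|g_y^T\|+c$ and (14), this gives $\sigma_x\le c\,\sigma_x^{\bar\theta}(1+\log\sigma_x)$. Since $\bar\theta<1$, we get $\sigma_x\le c$, and then $\sigma_y\le c$. Every accumulator is thus bounded uniformly in $T$, which is the claim. ∎

## E Proofs of Theorems 4.2 and 4.4

**A global extension.** Translate so that $z^*=0$ and $f(0)=0$, and let $f_0(z)=\frac12z^\top Hz$. Take a smooth function $\chi$ equal to $1$ on the unit ball and $0$ outside the ball of radius $2$. Define

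$$\tilde f(z)=f_0(z)+\chi(z/R)\big(f(z)-f_0(z)\big).$$

On the ball of radius $2R$, the remainder $f-f_0$, its gradient and its Hessian are $o(R^2)$, $o(R)$ and $o(1)$, respectively. Hence $\sup_z\|\nabla^2\tilde f(z)-H\|\to0$ as $R\to0$. Fix $R$ small enough that the following hold.

- The function $\tilde f$ has smoothness constant $\tilde L=1.01L$ and strong concavity constant $\tilde\mu=\mu/1.01$.
- Its primal function $\tilde\Phi$ is $\mu_x/2$-strongly convex, with minimum $\tilde\Phi(0)=0$. Indeed, by the implicit function theorem, $\nabla^2\tilde\Phi(x)$ is the Schur complement of $\nabla^2\tilde f$ at $(x,y^*(x))$, where $y^*(x)$ is the maximizer.
- For some $\gamma>0$, we have $\gamma\|z\|\le\|\nabla\tilde f(z)\|\le2\tilde L\|z\|$ for all $z$. This uses the invertibility of $H$.

So $\tilde f$ satisfies Assumption 5.1 and the PL inequality with constant $\mu_x/2$. Any trajectory for $\tilde f$ that stays in $\|z\|<R$ is also the trajectory for $f$.

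**Proof of Theorem 4.2.** The hypotheses imply (4) for $\tilde f$, as well as $G_0\ge(\tilde L/\tilde\mu)^{1/2}\|\nabla\tilde f(z^0)\|$. For $C_0$ large enough, Theorem 5.4 applies and gives

$$\tilde\Phi(x^T)+\frac{\|\nabla_y\tilde f(z^T)\|^2}\mu=O\Big(\Big(1+\frac{p\kappa}r\Big)^2\frac{G_T^2}{\mu_x}\Big).$$

To convert this into a distance, use $\|x\|^2\le4\tilde\Phi(x)/\mu_x$, $\|y-y^*(x)\|\le\|\nabla_y\tilde f(z)\|/\tilde\mu$, and

$$\tilde\Phi(x)\ge\tilde f(x;0)+\frac{\tilde\mu}2\|y^*(x)\|^2\ge-\frac{\tilde L}2\|x\|^2+\frac{\tilde\mu}2\|y^*(x)\|^2.$$

Together with $1/\mu\le\kappa/\mu_x$, these give

$$\|z\|^2=O(\kappa/\mu_x)\big(\tilde\Phi(x)+\|\nabla_y\tilde f(z)\|^2/\mu\big).$$

Since $G_T\le6\sqrt\kappa L\delta\,2^{-T/N}$, the claimed bound follows for $\tilde f$. For small $\delta$ it keeps all iterates in $\|z\|<R$, so it holds for $f$. ∎

**Proof of Theorem 4.4.** Start AdaGrad on $\tilde f$ at any $z\ne0$ with $G=\|\nabla\tilde f(z)\|$. By Lemma C.2, $\tilde\Phi(x)/G^2$ is bounded independently of $z$. Theorem 5.5 therefore gives $\sum_k\|\nabla\tilde f(z^k)\|^2\le cG^2$, with one constant $c$ for all starting points. It follows that

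$$\sum_k\|z^k\|^2\le c\,(2\tilde L/\gamma)^2\|z^0\|^2,$$

which proves part 1 for $\tilde f$.

With restarts, every step of a run has gradient norm above $G/2$, so each run lasts at most $4c$ steps. Gradient norms within a run are at most $\sqrt c\,G$, and each restart at least halves $G$. Hence

$$\|z^T\|\le\frac{2\tilde L\sqrt c}\gamma\,2^{-\lfloor T/(4c)\rfloor}\|z^0\|,$$

which proves part 2 for $\tilde f$. For small $\delta$, both trajectories stay in $\|z\|<R$, so both conclusions hold for $f$. ∎
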